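# Minimax Quantum State Tomography under Spectral Decay with Joint Measurements and Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

For states of bounded rank, measuring $t$ copies jointly lowers the copy complexity of trace norm tomography by a factor of order at most $\sqrt t$, and adaptivity gains only a constant. We show that both statements fail under polynomial spectral decay. For eigenvalues decaying as $j^{-\alpha}$, we determine the minimax expected trace norm risk, up to constants, for every group size $t$ and every fixed number of adaptive rounds. The result covers all sample sizes for one round, and the whole nonparametric range for several rounds. Without adaptivity, joint measurements multiply the effective sample size by $t^{\alpha/(\alpha+1)}$ until the collective rate is reached. Projected least squares attains this rate through a statewise oracle inequality, with no spectral input. Each further round applies one step of an explicit recursion. The main technical result is an information inequality for arbitrary joint measurements: a group of poorly known eigenvectors masks those with smaller eigenvalues whenever it is a few times larger than both sides of the observed Young diagram.

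## I. Introduction

The cost of reconstructing a density matrix depends on its spectrum and on the available measurements. For rank $r$ in dimension $d$, trace norm error $\varepsilon$ takes order $dr/\varepsilon^2$ copies with collective measurements and $dr^2/\varepsilon^2$ with single copy measurements [2]–[4], [10]. Zhao [1] replaced the rank constraint by the tail condition $\sum_{j>s}\lambda_j\le Ls^{1-\alpha}$. For $T$ nonadaptive single copy measurements and fixed $L$, the minimax risk in the nonparametric range is then
$$
(d/T)^{\theta},\qquad \theta=\frac{\alpha-1}{2\alpha},
$$
and it is attained by shallow periodic Clifford circuits.

The effect of stronger measurements is understood for rank classes. Chen, Huang, Li, Liu, and Sellke [5] showed that adaptivity does not improve single copy tomography of general states in trace norm. Chen, Li, and Liu [6] found a gain of $\sqrt t$ from measuring $t$ copies at a time, which was sharpened in [7]–[9]. Nayak and Zhou [10] proved that for small $\varepsilon$ the copy complexity at rank $r$ is
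$$
\Theta\!\left(\frac{dr}{\varepsilon^2}\max\left\{1,\frac r{\sqrt t}\right\}\right),
$$
with or without adaptivity.

We ask what these two resources are worth on Zhao's classes. The hard states of [1] differ in a faint spectral tail that is observed against an unknown bright part. A joint measurement can remove some of that background, and so can a later round. We find the risk for every combination of the two. With one round, $T$ is replaced by $Tt^{\alpha/(\alpha+1)}$, which improves on the factor $\sqrt t$ for every $\alpha>1$. With single copies and $R$ rounds, the exponent $\theta$ becomes $\min\{1/2,\theta+\dots+\theta^R\}$.

The upper bounds use a Gaussian joint measurement of the kind analyzed in [10], closely related to the purification estimator of [8]. The role of the number of Young diagram rows in the variance is known from [7], [8], and related directional tail bounds appear in [12]. Projecting away eigenvectors found in earlier rounds comes from adaptive tomography in fidelity [5], [11]. We combine these ideas with Ky Fan norm estimates.

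The main contribution is the lower bound. Like [9], [10], it accumulates Fisher information in the manner of the van Trees inequality [13]. Their information bounds hold at each fixed state, so they cannot distinguish one round from many. Theorem 8 instead averages over the eigenvectors that the experimenter has not yet located. Its proof writes the likelihood as a Gaussian average that involves few directions, and integrates by parts along the others.

Section II defines the model and Section III states the results. Section IV proves the upper bounds. Sections V and VI prove the information inequality and the lower bound, and Section VII describes what remains open.

## II. Experiment and Parameter Classes

### A. States, loss, and spectral classes

Let $\mathcal D_d$ be the set of $d\times d$ density matrices. We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_{\mathrm{tr}}$ for the operator, Frobenius, and trace norms, and $\|\cdot\|_{(s)}$ for the sum of the $s$ largest singular values. With eigenvalues in decreasing order, put $\tau_s(\rho)=\sum_{j>s}\lambda_j(\rho)$. For $\alpha>1$ and $L\ge1$, the class of [1] is
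$$
\mathcal C_{\alpha,d}(L)=\{\rho\in\mathcal D_d:\tau_s(\rho)\le Ls^{1-\alpha}\text{ for }1\le s\le d\}.
$$
Its members satisfy $\lambda_j\le Cj^{-\alpha}$.

Constants $c,C>0$, including those implicit in $\asymp$, depend only on $\alpha$, $L$, and the number of rounds. They are universal in Theorem 1, Lemma 4, Proposition 5, and Section V.

### B. Protocols and minimax risks

An $(R,t)$ *protocol* has a random seed and $R$ rounds. In each round it takes fresh copies, divides them into groups of at most $t$, and applies an arbitrary POVM to each group. These choices may depend measurably on the seed and on the outcomes of earlier rounds. Outcome spaces are standard Borel, and at most $T$ copies are used in total. Define
$$
\mathfrak R_T^{R,t}=\inf_{\text{protocol},\,\widehat\rho}\ \sup_{\rho\in\mathcal C_{\alpha,d}(L)}\mathbb E_\rho\|\widehat\rho-\rho\|_{\mathrm{tr}},\qquad \delta=\frac dT .
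$$
The model of [1] is $R=t=1$, and $t=T$ allows every collective measurement.

### C. Weak Schur sampling

For a Young diagram $\Lambda$ with $n$ boxes, let $\mathsf P_\Lambda$ be its isotypic projector for the action of permutations on $(\mathbb C^d)^{\otimes n}$. Let $\ell(\Lambda)$ be its number of rows, and put $\kappa(\Lambda)=\max\{\Lambda_1,\ell(\Lambda)\}$. The box $(i,j)$ has content $j-i$. All Gaussians are circular complex. We use four standard facts.

**(F1)** If $X$ has $l$ independent Gaussian columns of covariance $\sigma$, then
$$
\mathbb E(XX^*)^{\otimes n}=\sigma^{\otimes n}\sum_\Lambda(l)_\Lambda\mathsf P_\Lambda,\qquad (l)_\Lambda=\prod_{(i,j)\in\Lambda}(l+j-i).
$$
This combines Wick's formula with the identity of Jucys [14]. Note that $(l)_\Lambda>0$ for $l\ge\ell(\Lambda)$.

**(F2)** Let $\mathsf S_{1j}$ swap factors $1$ and $j$. For $\mathcal I\subseteq\{2,\dots,n\}$, the eigenvalues of $J_{\mathcal I}=\sum_{j\in\mathcal I}\mathsf S_{1j}$ on the range of $\mathsf P_\Lambda$ are contents of boxes of $\Lambda$ [15]. Hence $\|J_{\mathcal I}\mathsf P_\Lambda\|\le\kappa(\Lambda)-1$, and $\mathsf P_\Lambda$ annihilates every product vector with more than $\kappa(\Lambda)$ equal factors.

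**(F3)** $\mathsf P_\Lambda(I\otimes\mathsf P_{\Lambda'})=0$ unless $\Lambda$ is $\Lambda'$ with one box added [15].

**(F4)** Measure $\{\mathsf P_\Lambda\}$ on $\rho^{\otimes n}$. Then $\Lambda_1$ and $\ell(\Lambda)$ are distributed as the lengths of the longest weakly increasing and strictly decreasing subsequences of $n$ independent letters drawn from the spectrum of $\rho$ [2].

## III. Estimators and Main Results

### A. Gaussian measurement and projected least squares

A *run* with filter $\Pi$, an orthogonal projector, uses $T'$ copies in groups of $t$. In each group, measure $\{\Pi,I-\Pi\}$ on every copy and keep the $n$ copies that give $\Pi$. On these, apply the POVM with effects
$$
\frac{1}{(\ell)_\Lambda}\,\mathsf P_\Lambda(XX^*)^{\otimes n}\,\gamma(dX),\qquad \ell=\ell(\Lambda),\quad X\in\mathbb C^{d\times\ell},
$$
where $\gamma$ is the standard Gaussian law. The effects sum to the identity by (F1). If $n=0$, set $\ell=0$ and $XX^*=0$. The run returns
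$$
\widetilde\sigma=\frac1{T'}\sum_{\text{groups}}(XX^*-\ell I).
$$
Let $\widehat\rho_{\mathrm{PLS}}$ be the Frobenius projection onto $\mathcal D_d$ [4] of the output of one run with $\Pi=I$ and $T'=t\lfloor T/t\rfloor$.

### B. Statewise oracle inequality

**Theorem 1.** *For $1\le t\le T$ and every $\rho\in\mathcal D_d$,*
$$
\mathbb E_\rho\|\widehat\rho_{\mathrm{PLS}}-\rho\|_{\mathrm{tr}}\le C\sum_{j=1}^d\min\Big\{\lambda_j,\sqrt{\delta\,(\lambda_j+\nu_\rho)}\Big\},\qquad
\nu_\rho=\min_{0\le s\le d}\frac{s+\sqrt{t\,\tau_s(\rho)}}{t}.
$$

The proof is in Section IV-B. At $t=1$ the bound is at most a constant times $\min_s(\tau_s+s\sqrt\delta)$, the form of the oracle in [1]. At rank $r$ it is at most a constant times $\sqrt{r\delta}+r\sqrt\delta\,t^{-1/4}$, the rate of [10].

### C. Spectral class minimax theorem

Define
$$
\nu(s)=\min\Big\{s^{1-\alpha},\sqrt{s^{1-\alpha}/t}\Big\},\qquad s_0=t^{1/(\alpha+1)},\qquad s_i=\big(\delta\,\nu(s_{i-1})\big)^{-1/(2\alpha)},
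\tag{1}
$$
and
$$
\mathsf c=\sum_{j=1}^d\min\big\{j^{-\alpha},\sqrt{\delta j^{-\alpha}}\big\}.
$$
Informally, $s_i$ counts the eigenvectors located after round $i$, and $\nu(s)$ is the background noise once $s$ of them have been removed.

**Theorem 2 (Minimax risk).** *Fix $\alpha>1$, $L\ge1$, and $R\ge1$. Let $16\le d\le T$ and $1\le t\le T$. If $R\ge2$, assume also $T\le d^{\alpha+1}$. Then*
$$
\mathfrak R_T^{R,t}\asymp\mathsf c+\min\{d,s_R\}\,s_R^{-\alpha}.
\tag{2}
$$
*For $R=1$ the rate is attained by $\widehat\rho_{\mathrm{PLS}}$.*

Sections IV-B and IV-C prove the upper bound, and Section VI proves the lower bound. They use the following elementary properties of (1). Put $s_*=\delta^{-1/\alpha}$.

- For $s\ge s_0$ we have $\nu(s)\ge s^{-\alpha}$, with equality at $s_0$.
- If $s_0\le s_*$, then $s_0\le s_1\le\dots\le s_*$ and $s_i^2\le s_*s_{i-1}$.
- The last term of (2) is comparable to $\sum_{j\le d}\min\{j^{-\alpha},s_R^{-\alpha}\}$. It is therefore at most $C\mathsf c$ when $s_R\ge cs_*$.
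- If $s_0\ge s_*$, then every $s_i\ge s_*$, and the rate is $\mathsf c$. Thus $\mathsf c$ is the collective rate.

### D. Consequences and interpretation

In the nonparametric range $d\le T\le d^{\alpha+1}$ we have $s_*\le d$, so (2) reads $\mathsf c+s_R^{1-\alpha}$, with
$$
\mathsf c\asymp\delta^{1-1/\alpha}\ \ (\alpha<2),\qquad \mathsf c\asymp\sqrt\delta\,\ln(e/\delta)\ \ (\alpha=2),\qquad \mathsf c\asymp\sqrt\delta\ \ (\alpha>2).
$$

**Corollary 3.** *Let $16\le d\le T\le d^{\alpha+1}$. Then*
$$
\mathfrak R_T^{1,t}\asymp\mathsf c+\Big(\frac{d}{T\,t^{\alpha/(\alpha+1)}}\Big)^{\theta},\qquad
\mathfrak R_T^{R,1}\asymp\Big(\frac dT\Big)^{\min\{1/2,\ \theta+\dots+\theta^R\}}.
$$
*If $\alpha<2$, then for each fixed $R$ the collective rate is attained exactly when $t\gtrsim(T/d)^{(\alpha+1)/\alpha}$.*

*Proof.* For $R=1$ use $\nu(s_0)=t^{-\alpha/(\alpha+1)}$. For $t=1$, (1) becomes $s_i^{1-\alpha}=(\delta s_{i-1}^{1-\alpha})^\theta$, and the sum of the powers of $\theta$ is below $(\alpha-1)/(\alpha+1)$. For the last claim, $s_*/s_R\ge(s_*/s_0)^{2^{-R}}$ when $s_0\le s_*$. ∎

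For $\alpha\le3$, every additional single copy round strictly improves the exponent. For $\alpha>3$, finitely many such rounds match collective measurements, and two rounds suffice exactly when $\alpha\ge2+\sqrt3$. The table shows the combined effect at $\alpha=2$. Each entry is the exponent of $d/T$ in the minimax risk.

| Group size | $R=1$ | $R=2$ | $R=3$ |
|---|---|---|---|
| $t=1$ | $1/4$ (from [1]) | $5/16$ | $21/64$ |
| $t\asymp(T/d)^{1/2}$ | $1/3$ | $17/48$ | $137/384$ |
| $t\asymp T/d$ | $5/12$ | $41/96$ | $329/768$ |

## IV. Statistical Upper Bounds

### A. Positivity and moment estimates

**Lemma 4 (Trace loss conversion).** *Let $\widehat\rho$ be the Frobenius projection of a Hermitian matrix $\widetilde\rho$ onto $\mathcal D_d$. For every $\rho\in\mathcal D_d$ and $0\le s\le d$,*
$$
\|\widehat\rho-\rho\|_{\mathrm{tr}}\le2\tau_s(\rho)+4\|\widetilde\rho-\rho\|_{(s)}.
$$

*Proof.* Work in an eigenbasis of $\widetilde\rho$, with eigenvalues $x_j$. Then $\widehat\rho$ is diagonal with entries $y_j=(x_j-\vartheta)_+$ for some $\vartheta$. For every differentiable convex $\varphi$, the vector $y$ satisfies the first order conditions for minimizing $\sum_j\varphi(x_j-y_j)$ over probability vectors. Hence
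$$
\operatorname{tr}\varphi(\widetilde\rho-\rho)\ge\sum_j\varphi(x_j-\rho_{jj})\ge\operatorname{tr}\varphi(\widetilde\rho-\widehat\rho).
$$
So the spectrum of $\widetilde\rho-\rho$ majorizes that of $\widetilde\rho-\widehat\rho$, which gives $\|\rho-\widehat\rho\|_{(s)}\le2\|\widetilde\rho-\rho\|_{(s)}$. Finally, $\lambda_j(\rho-\widehat\rho)\le\lambda_j(\rho)$, so
$$
\|\rho-\widehat\rho\|_{\mathrm{tr}}=2\operatorname{tr}(\rho-\widehat\rho)_+\le2\|\rho-\widehat\rho\|_{(s)}+2\tau_s(\rho).\qquad∎
$$

In an ordered basis, the $j$th *hook* of a matrix consists of the entries whose smaller index is $j$. For Hermitian $\Delta$, this hook has trace norm at most $2(\sum_{i\ge j}|\Delta_{ij}|^2)^{1/2}$.

**Proposition 5.** *For a run with filter $\Pi$, put $\sigma=\Pi\rho\Pi$, $\Delta=\widetilde\sigma-\sigma$, $\delta'=d/T'$, and $\omega=\mathbb E\ell/t$.*

*(a) $\omega\le\operatorname{tr}\sigma$, and $\omega\le C(s+\sqrt{t\tau_s(\sigma)})/t$ for $0\le s\le d$.*

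*(b) In every orthonormal basis, $\mathbb E|\Delta_{ij}|^2\le(\omega+\sigma_{ii}+\sigma_{jj})/T'$.*

*(c) For $1\le s\le d$,*
$$
\mathbb E\|\Delta\|_{(s)}\le C\sum_{j\le s}\Big(\sqrt{\delta'(\lambda_j(\sigma)+\omega)}+\delta'\Big).
$$

*Proof.* (a) The first bound follows from $\ell\le n$. For the second, use (F4). A strictly decreasing subsequence contains at most $s$ of the letters $1,\dots,s$. Among the other letters, the expected number of such subsequences of length $j$ is at most $x^j/(j!)^2$, where $x=t\tau_s(\sigma)$. Now $\sum_{j\ge1}\min\{1,x^j/(j!)^2\}\le C\sqrt x$.

(b) For Hermitian $Y\prec I$, the factor $e^{\operatorname{tr}(YXX^*)}\det(I-Y)^\ell$ changes the column covariance of $\gamma$ to $(I-Y)^{-1}$. Apply (F1) and sum over $\Lambda$ and $n$. For one group this gives
$$
\mathbb E\big[e^{\operatorname{tr}(YXX^*)}\det(I-Y)^\ell\big]=\big(1+\operatorname{tr}[\sigma Y(I-Y)^{-1}]\big)^t.
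\tag{3}
$$
Expanding to second order shows that $\operatorname{tr}[Y(XX^*-\ell I)]$ has mean $t\operatorname{tr}(\sigma Y)$ and variance
$$
t\omega\operatorname{tr}Y^2+2t\operatorname{tr}(\sigma Y^2)-t(\operatorname{tr}\sigma Y)^2 .
$$
Apply this to the real and imaginary parts of an entry, and average over the groups.

(c) Use an eigenbasis of $\sigma$. By (b), hook $j$ has expected trace norm at most $2\sqrt{\delta'(\omega+2\lambda_j(\sigma))}$. It remains to treat the corner with both indices above $s$.

Let $v$ be a unit vector in that corner, so $v^*\sigma v\le\lambda_s(\sigma)$. Take $Y=xvv^*$ in (3), with $|x|\le1/2$. Then $\ln(1-x)\ge-x-x^2$ and $x/(1-x)\le x+2x^2$. Multiplying over the groups gives
$$
\mathbb E\exp\Big(xT'v^*\Delta v-x^2\sum_{\text{groups}}\ell-2x^2T'\lambda_s(\sigma)\Big)\le1 .
$$
Sum over both signs of $x$ and over a $1/4$-net of size at most $9^{2d}$. By Jensen's inequality, the expected operator norm of the corner is at most
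$$
2x(\omega+2\lambda_s(\sigma))+12\delta'/x,\qquad 0<x\le1/2 .
$$
Optimize in $x$ and multiply by $s$. ∎

### B. One round

*Proof of Theorem 1.* The indices with $\lambda_j>\sqrt{\delta(\lambda_j+\nu_\rho)}$ form an initial segment $1,\dots,s$. They satisfy $\delta\le\sqrt{\delta\lambda_j}$. Apply Lemma 4 and Proposition 5(a),(c) with this $s$, using $T'\ge T/2$. If $s=0$, the bound is trivial. ∎

On $\mathcal C_{\alpha,d}(L)$, the choice $s=\min\{d,\lceil s_0\rceil\}$ gives $\nu_\rho\le C\nu(s_0)$. Since $\sqrt{\delta\nu(s_0)}=s_1^{-\alpha}$, Theorem 1 gives the upper bound in (2) for $R=1$.

### C. Several rounds

Let $R\ge2$ and $T\le d^{\alpha+1}$. The rate changes by a constant factor when $T$ or $t$ does, and it is bounded below when $T\le Cd$. It therefore suffices to use $CT$ copies. We may assume
$$
s_0\le s_*,\qquad \mathsf c\le s_{R-1}^{1-\alpha},
$$
since otherwise fewer rounds already give risk $C\mathsf c$, by induction on $R$. Put $n_0=0$ and $n_i=\lfloor s_i\rfloor\le d$ for $i\ge1$.

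*Rounds $1,\dots,R-1$.* We construct orthonormal vectors $f_1,f_2,\dots$. Let $\Pi_s$ project onto the complement of the first $s$ of them. Round $i$ makes one run of $T$ copies with filter $\Pi_{n_{i-1}}$. It compresses the output to the range of the filter and appends the leading $n_i-n_{i-1}$ eigenvectors. We claim
$$
\mathbb E\operatorname{tr}(\Pi_s\rho)\le Cs^{1-\alpha}\qquad(1\le s\le n_{R-1}).
\tag{4}
$$

Whenever (4) holds at $s$, Proposition 5(a) and concavity give $\mathbb E\omega\le C\nu(s)$ for the filter $\Pi_s$. For the filter $I$ we have $\omega\le C\nu(s_0)$. Compression does not increase ordered eigenvalues. So if (4) holds through $n_{i-1}$, Proposition 5(c) gives, for the run in round $i$,
$$
\mathbb E\|\Delta\|_{(n_i)}\le C\sum_{j\le s_i}\Big(\sqrt{\delta j^{-\alpha}}+\sqrt{\delta\nu(s_{i-1})}\Big)\le C\big(\mathsf c+s_i^{1-\alpha}\big).
\tag{5}
$$
Here we used $\delta\le j^{-\alpha}$ for $j\le s_*$. For $n_{i-1}<s\le n_i$, the variational principle for sums of eigenvalues gives
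$$
\operatorname{tr}(\Pi_s\rho)\le\tau_{s-n_{i-1}}(\rho)+2\|\Delta\|_{(n_i)} .
$$
This proves (4) when $s\ge2n_{i-1}$. For smaller $s$, use $\Pi_s\preceq\Pi_{n_{i-1}}$.

*Round $R$.* Complete the $f_j$ to a basis, and assemble an estimate $\widetilde\rho$ from several runs. Consider the hooks $u<j\le\min\{2u,n_{R-1}\}$, where $u\ge1/2$. Suppose they are read from a run of $wT$ copies with filter $\Pi_s$, $s\le u$. By Proposition 5(b), (4), and Cauchy–Schwarz, their expected total trace norm error is at most
$$
Cu\sqrt{\delta\,(\mathbb E\omega+u^{-\alpha})/w}.
\tag{6}
$$
Put $k=\lfloor s_0\rfloor$. The runs are as follows.

1. Hooks $j\le k$ come from one unfiltered run of $T$ copies. Since $\nu(s_0)=s_0^{-\alpha}$, summing (6) over $u=k/2,k/4,\dots$ gives $C\mathsf c$.
2. The corner beyond $n_{R-1}$ comes from a run of $T$ copies with filter $\Pi_{n_{R-1}}$. Its error satisfies (5) with $i=R$.
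3. For each $u=2^ak<n_{R-1}$, $a\ge0$, the hooks in $(u,2u]$ up to $n_{R-1}$ come from a run of $w_aT$ copies with filter $\Pi_u$, where $\sum_aw_a=1$. By (6), their error is at most $Cu\sqrt{\delta\nu(u)/w_a}$.

If $\alpha>3$, take $w_a\propto2^{-a(\alpha-3)/2}$. Since $u\sqrt{\nu(u)}\le u^{-(\alpha-3)/2}$, item 3 contributes $C\sqrt\delta\le C\mathsf c$.

If $\alpha\le3$, then $u\sqrt{\nu(u)}$ is nondecreasing. Take equal weights on the $a_*\le2+\log_2(s_{R-1}/s_0)$ scales. The contribution is at most $Ca_*^{3/2}s_{R-1}s_R^{-\alpha}$. By (1),
$$
\ln(s_{i+1}/s_i)\ge\tfrac\theta2\ln(s_i/s_{i-1}).
$$
Hence $\ln(s_{R-1}/s_0)\le C\ln(s_R/s_{R-1})$, and $a_*^{3/2}\le Cs_R/s_{R-1}$. So item 3 contributes $Cs_R^{1-\alpha}$.

Altogether $\mathbb E\|\widetilde\rho-\rho\|_{(n_R)}\le C(\mathsf c+s_R^{1-\alpha})$, and Lemma 4 gives the upper bound in (2). There are at most $C\ln(2d/s_0)$ runs, and $t=s_0^{\alpha+1}\le Ts_0/d$. Rounding each run up to a multiple of $t$ therefore costs at most $CT$ copies. ∎

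## V. Information Estimates for One Joint Measurement

Fix a diagram $\Lambda$ with $n\ge1$ boxes, and write $\kappa=\kappa(\Lambda)$. Let $M=\mathsf P_\Lambda M\succeq0$ commute with all permutations of the $n$ factors. For $A\in\mathbb C^{d\times r}$ and $\sigma=AA^*$, define the likelihood $p$ and its gradient $G\succeq0$ by
$$
p=\operatorname{tr}(M\sigma^{\otimes n}),\qquad \operatorname{tr}(GY)=n\operatorname{tr}\big[M(Y\otimes\sigma^{\otimes(n-1)})\big].
$$
Write $\partial_{xj}=\partial/\partial A_{xj}$ and $\bar\partial_{xj}=\partial/\partial\bar A_{xj}$, so that $\bar\partial p=GA$. For a matrix field $F$, put $\operatorname{div}F=\sum_{x,j}\partial_{xj}F_{xj}$.

Fix $\epsilon>0$ and let $H=G/(p+\epsilon)$. For a $d\times d$ matrix $K\succeq0$, define
$$
(\Omega_K)_{jj'}=\sum_{x,y}K_{xy}\,\partial_{xj}\bar\partial_{yj'}\ln(p+\epsilon).
$$
For constant $K$ and $\Theta$, we have $\operatorname{div}(KHA\Theta)=\operatorname{tr}(\Omega_K\Theta)$. The function $p+\epsilon$ is the squared norm of the holomorphic map $A\mapsto(M^{1/2}A^{\otimes n},\sqrt\epsilon)$. Its logarithm is therefore plurisubharmonic, and $\Omega_K\succeq0$.

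### A. Pointwise bounds

**Lemma 6.** *We have $H\sigma H\preceq\kappa H$. For every orthogonal projector $Q$ of rank $q$ on $\mathbb C^r$,*
$$
(q-2\kappa)\operatorname{tr}(KH)\le\operatorname{tr}(\Omega_KQ)\le(q+\kappa)\operatorname{tr}(KH).
$$

*Proof.* Let $a=Aw$ for a unit vector $w$, so $\sigma-aa^*\succeq0$. The polynomial
$$
x\mapsto\operatorname{tr}\big[M(\sigma-aa^*+x\,aa^*)^{\otimes n}\big]
$$
has nonnegative coefficients. Its degree is at most $\kappa$ by (F2). Differentiating at $x=1$ gives $a^*Ga\le\kappa p$. Thus $A^*HA\preceq\kappa I$, which implies $H\sigma H\preceq\kappa H$.

Next put $\sigma_Q=AQA^*$ and $\sigma'=\sigma-\sigma_Q$. Since $\partial_{xj}\sigma=e_x(Ae_j)^*$, differentiation gives
$$
\operatorname{div}(KGAQ)=q\operatorname{tr}(KG)+n(n-1)\operatorname{tr}\big[M\mathsf S_{12}(K\otimes\sigma_Q\otimes\sigma^{\otimes(n-2)})\big].
$$
For $\mathcal I\subseteq\{2,\dots,n\}$, let $Z_{\mathcal I}\succeq0$ be the tensor product with $K$ in position $1$, $\sigma_Q$ in the positions $\mathcal I$, and $\sigma'$ elsewhere. By permutation invariance of $M$, the last term equals
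$$
n\sum_{\mathcal I}\operatorname{tr}(MJ_{\mathcal I}Z_{\mathcal I}).
$$
The operators $M$ and $J_{\mathcal I}$ commute, so (F2) gives $-\kappa M\preceq MJ_{\mathcal I}\preceq\kappa M$. The term is therefore at most $\kappa n\sum_{\mathcal I}\operatorname{tr}(MZ_{\mathcal I})=\kappa\operatorname{tr}(KG)$ in absolute value. Finally,
$$
\operatorname{tr}(\Omega_KQ)=\frac{\operatorname{div}(KGAQ)}{p+\epsilon}-\operatorname{tr}(KH\sigma_QH),
$$
and the subtracted term lies in $[0,\kappa\operatorname{tr}(KH)]$. ∎

Letting $\epsilon\to0$ in the first claim gives
$$
\|GA\|_{\mathrm F}^2/p\le\kappa\operatorname{tr}G,
\tag{7}
$$
with the quotient set to zero when $p=0$. A bound of this type underlies [10]. It does not use the small size of any particular column, so more is needed here.

### B. Gaussian representation

Fix two disjoint sets of columns of $A$, of sizes
$$
6\kappa\le m_0\le m_1 .
$$
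Subscripts $0$ and $1$ denote the corresponding column blocks. Let $W\in\mathbb C^{r\times\kappa}$ be standard Gaussian, with corresponding row blocks $W_0$ and $W_1$. Put $D=W_1W_0^+$, where $W_0^+$ is the pseudoinverse.

**Lemma 7.** *There is a polynomial map $B\mapsto K(B)\succeq0$ on $\mathbb C^{d\times\kappa}$ such that, for every $A$,*
$$
\mathbb E_WK(AW)=G,\qquad \mathbb E_W\big[\|D\|\,K(AW)\big]\preceq C\sqrt{m_1/m_0}\;G .
$$

*Proof.* Let $g(B)=(\kappa)_\Lambda^{-1/2}M^{1/2}B^{\otimes n}$. By (F1), $p=\mathbb E\|g(AW)\|_{\mathrm F}^2$ for every $A$, whatever its number of columns. Define $K$ by
$$
y^*K(B)y=\sum_{i\le\kappa}\big\|g'(B)[ye_i^*]\big\|_{\mathrm F}^2 ,
$$
where $g'$ is the complex derivative. Append a column $\sqrt x\,y$ to $A$ and compare the coefficients of $x$. Holomorphic polynomials of different degrees in the new row of $W$ are orthogonal, so $y^*Gy=\mathbb E\,y^*K(AW)y$.

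For the second claim, fix $y$ with $y^*Gy>0$, and give $W$ the density $y^*K(AW)y/y^*Gy$ with respect to its Gaussian law. We must bound $\mathbb E\|D\|$ under this new law.

Fix a unit vector $w\in\mathbb C^\kappa$ and $b\in\{0,1\}$. With the other Gaussian coordinates fixed, the density is the squared norm of a holomorphic polynomial in $W_bw$. Its degree is at most $\kappa$ by (F2). Homogeneous parts of different degrees are orthogonal on spheres. Hence $\|W_bw\|^2$ has a mixture of the laws $\mathrm{Gamma}(m_b+j)$, $0\le j\le\kappa$.

For $x\ge1$, a $1/2$-net and Chernoff's bound give
$$
\mathbb P\{\|W_b\|>x\sqrt{m_b}\}\le5^{2\kappa}\,2^{m_b+\kappa}e^{-x^2m_b/8}.
$$
Suppose $\|W_0\|\le x\sqrt{m_0}$ and $\|W_0^+\|\ge x/\sqrt{m_0}$. Then some point $w$ of a fixed $x^{-2}$-net has $\|W_0w\|^2\le4m_0/x^2$. This has probability at most
$$
(3x^2)^{2\kappa}(4e/x^2)^{m_0}\le(Cx^{-4/3})^{m_0}.
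$$
Since $m_0\ge6$, integrating the tails gives $\mathbb E\|W_1\|^2\le Cm_1$ and $\mathbb E\|W_0^+\|^2\le C/m_0$. Cauchy–Schwarz completes the proof. ∎

### C. The masking inequality

In the application, $\pi$ below is essentially the posterior density before the measurement. The theorem bounds the new information about $A_1$ by what is already known about $A_0$ and $A_1$.

**Theorem 8.** *Let $\pi\ge0$ be a compactly supported Lipschitz function of $A$. Put $U=-\bar\partial\ln\pi$ on $\{\pi>0\}$. For $a>0$, put $S_1=aA_1-U_1$. If $6\kappa\le m_0\le m_1$, then*
$$
a\int\frac{\|GA_1\|_{\mathrm F}^2}{p}\,\pi\le C\kappa\int\Big[\frac{m_1}{m_0^2}\operatorname{tr}(U_0^*GU_0)+\frac1{m_1}\operatorname{tr}(S_1^*GS_1)\Big]\pi .
$$

*Proof.* We may assume that the right side is finite. Fix $W$ with $W_0$ of full column rank, and write $K=K(AW)$.

Let $\Theta$ be a constant $r\times r$ matrix with $\Theta W=0$. Then $\sum_j\Theta_{j'j}\partial_{xj}K(AW)=0$ for all $x,j'$. So $K$ behaves as a constant in $\operatorname{div}(KHA\Theta)$, and integration by parts gives
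$$
\int\operatorname{tr}(\Omega_K\Theta)\,\pi=\int\operatorname{tr}(U^*KHA\Theta)\,\pi .
\tag{8}
$$
By Lemma 6 and Cauchy–Schwarz, any matrices $Y,Y'$ of compatible sizes satisfy
$$
|\operatorname{tr}(Y^*KHAY')|\le\|Y'\|\sqrt{\operatorname{tr}(Y^*KY)}\,\sqrt{\kappa\operatorname{tr}(KH)} .
\tag{9}
$$
Set
$$
\mathcal X=\int\operatorname{tr}(KH)\,\pi<\infty,\qquad \mathcal Y_0=\int\operatorname{tr}(U_0^*KU_0)\,\pi,\qquad \mathcal Y_1=\int\operatorname{tr}(S_1^*KS_1)\,\pi .
$$

First let $\Theta$ project onto the vectors in block $0$ that are orthogonal to the columns of $W_0$. Its rank is $m_0-\kappa$. Lemma 6, (8), and (9) give $(m_0-3\kappa)\mathcal X\le\sqrt{\kappa\mathcal X\mathcal Y_0}$. Hence
$$
\mathcal X\le4\kappa\mathcal Y_0/m_0^2 .
\tag{10}
$$

Next let $\Theta$ have $(1,1)$ block $I$, $(1,0)$ block $-D$, and zeros elsewhere. Then $\Theta W=0$, because $DW_0=W_1$. The matrix $D$ has rank at most $\kappa$ and $\Omega_K\succeq0$. Apply Lemma 6 to the projectors onto block $1$ and onto the row and column spaces of $D$. This gives
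$$
|\operatorname{tr}(\Omega_K\Theta)|\le(m_1+\kappa+2\kappa\|D\|)\operatorname{tr}(KH).
$$
The integrand on the right of (8) is
$$
a\operatorname{tr}(A_1^*KHA_1)-\operatorname{tr}(S_1^*KHA_1)-\operatorname{tr}(U_0^*KHA_1D).
$$
Using (9) and then (10), we obtain
$$
\begin{aligned}
a\operatorname{Re}\int\operatorname{tr}(A_1^*KHA_1)\,\pi
&\le(m_1+\kappa+2\kappa\|D\|)\mathcal X+\sqrt{\kappa\mathcal X}\big(\|D\|\sqrt{\mathcal Y_0}+\sqrt{\mathcal Y_1}\big)\\
&\le C\kappa\Big[\Big(\frac{m_1}{m_0^2}+\frac{\|D\|}{m_0}\Big)\mathcal Y_0+\frac{\mathcal Y_1}{m_1}\Big].
\end{aligned}
$$
Average over $W$ with Lemma 7, noting that $\sqrt{m_1/m_0}\le m_1/m_0$. The left side becomes $a\int\|GA_1\|_{\mathrm F}^2(p+\epsilon)^{-1}\pi$. Let $\epsilon\downarrow0$. ∎

## VI. Lower Bound for Joint Measurements in $R$ Rounds

Fix an $(R,t)$ protocol, and absorb the randomness of the estimator into the seed. By merging small groups within a round and padding, we may assume that each round measures $\lfloor3T/t\rfloor$ groups of exactly $t$ copies.

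### A. The hard family

Let $m_*$ be the largest power of two not exceeding $d/16$. For $m=1,2,4,\dots,m_*$, draw independent blocks $A^{(m)}\in\mathbb C^{d\times m}$ with densities proportional to
$$
\zeta\big(\|A^{(m)}\|/\sqrt{dv_m}\big)^2\exp\big(-\|A^{(m)}\|_{\mathrm F}^2/v_m\big),\qquad v_m=c_0m^{-\alpha}/d .
$$
The cutoff $\zeta$ equals $1$ on $[0,b]$, is linear on $[b,b+1]$, and vanishes afterwards. The universal constant $b$ is chosen so that a standard Gaussian $d\times d$ matrix has norm above $b\sqrt d$ with probability at most $e^{-d}$.

Concatenate the blocks into a matrix $A$ with columns $a_1,a_2,\dots$. With $x=\|A\|_{\mathrm F}^2$, put
$$
\rho_A=e^{-x}e_1e_1^*+\frac{1-e^{-x}}{x}AA^* .
$$
On the support of the prior, $\|a_j\|^2\le Cc_0j^{-\alpha}$. Also $\tau_s(\rho_A)\le\sum_{j\ge s}\|a_j\|^2$. For small $c_0=c_0(\alpha)\le1$, we therefore have $x\le1$ and $\rho_A\in\mathcal C_{\alpha,d}(L)$. The rank of $\rho_A$ is at most $d/8$.

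### B. Poisson representation and scores

Designate some blocks as *revealed* and the others as *hidden*. Write $AA^*=\sigma'+\sigma$ for their respective contributions. Given $\sigma'$, the state $\rho_A^{\otimes t}$ can be prepared from
$$
\varrho_\sigma=e^{-t\operatorname{tr}\sigma}\bigoplus_{n\ge0}\frac{t^n}{n!}\sigma^{\otimes n}.
$$
To do so, add the particles of $\varrho_{\sigma'}$, and throw all particles independently into $t$ cells. Keep a uniformly chosen particle from each nonempty cell, and fill the empty cells with $e_1$.

Thus the measurement of one group is a measurement on $\varrho_\sigma$. This state commutes with permutations, so we may average the effects over permutations and append $(n,\Lambda)$ to the outcome. The enlarged outcome has density $e^{-t\operatorname{tr}\sigma}p$ with respect to a measure $\mu$ that does not depend on the hidden blocks. Here $p$ has the form of Section V, and the effects $M$ with a given $\Lambda$ integrate to $t^n\mathsf P_\Lambda/n!$. In particular,
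$$
\int p\,d\mu=e^{t\operatorname{tr}\sigma}.
\tag{11}
$$

For a hidden block $m$, let $S^{(m)}$ be the $\bar\partial$ gradient in $A^{(m)}$ of the logarithm of the cutoff factor times the likelihood of the enlarged record. Define the normalized information
$$
\iota_m=\frac{v_m}{dm}\,\mathbb E\|S^{(m)}\|_{\mathrm F}^2 .
$$
Before any measurement, only the cutoff contributes, and $\iota_m\le Ce^{-d}$.

One group adds $(G/p-tI)A^{(m)}$ to the score. Differentiating (11) shows that this increment has mean zero given $A$ and the past; note that $GA^{(m)}=0$ where $p=0$. The increments are therefore orthogonal. Each adds to $\mathbb E\|S^{(m)}\|_{\mathrm F}^2$ at most
$$
\min\Big\{tdm,\ \mathbb E\,\|GA^{(m)}\|_{\mathrm F}^2/p^2\Big\}.
\tag{12}
$$
The second bound holds because variance is at most second moment. For the first, $p$ is the squared norm of a holomorphic map, so $|\bar\partial_{xj}p|^2/p\le\partial_{xj}\bar\partial_{xj}p$. By (11), each entry of $GA^{(m)}/p$ then has conditional variance at most $t$.

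### C. Information after each round

Suppose $s_0\le s_*$. During round $i$, reveal the blocks with $m<s_{i-1}$. The hidden blocks then form a decreasing family.

**Proposition 9.** *After round $i$, every hidden block satisfies $\iota_m\le C(s_i/m)^{2\alpha}$.*

*Proof.* The bound holds for $i=0$ because $e^{-d}\le Cd^{-2\alpha}$. Consider round $i$, and write
$$
s=s_{i-1},\qquad \bar\kappa=\max\big\{1,\sqrt{ts^{1-\alpha}}\big\}=s^{1-\alpha}/\nu(s).
$$
Since $s\ge s_0$, we have $ts^{-\alpha}\le\bar\kappa\le s$.

*Size of the diagram.* On the support of the prior, $\operatorname{tr}\sigma\le Cs^{1-\alpha}$ and $\|\sigma\|\le Cs^{-\alpha}$. Let $\kappa_\sigma$ be the value of $\kappa(\Lambda)$ measured on $\varrho_\sigma$.

In (F4), the expected number of weakly increasing subsequences of length $j$ is $t^jh_j/j!$, where $h_j$ is the complete symmetric polynomial in the eigenvalues of $\sigma$. The expected number of strictly decreasing ones is no larger. Expanding $h_j$ over the cycles of a permutation gives $h_j\le(\operatorname{tr}\sigma+j\|\sigma\|)^j/j!$. Hence
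$$
\mathbb P\{\kappa_\sigma\ge j\}\le2\big[e^2t(\operatorname{tr}\sigma+j\|\sigma\|)/j^2\big]^j\le2^{1-j}\qquad(j\ge C\bar\kappa).
$$
For nondecreasing $\varphi\ge0$, the definition of $G$ and (F3) give
$$
e^{-t\operatorname{tr}\sigma}\int\varphi(\kappa)\,G\,d\mu\preceq t\,\mathbb E\varphi(\kappa_\sigma+1)\,I .
$$
Let $m(\kappa)$ be the least power of two that is at least $\max\{s,6\kappa\}$. Take $\varphi(\kappa)=\kappa\,(2\max\{s,6\kappa\}/m')^\alpha$. Since $\bar\kappa\le s$, we get, for every $m'\ge s$,
$$
e^{-t\operatorname{tr}\sigma}\int_{m(\kappa)\ge m'}\kappa\,G\,d\mu\preceq Ct\bar\kappa\,(s/m')^\alpha I .
\tag{13}
$$

*One group.* Condition on the seed, the revealed blocks, and the enlarged record of the earlier rounds. This fixes the measurement. Let $\pi$ be $e^{-t\operatorname{tr}\sigma}$ times the conditional density of the hidden blocks. It is Lipschitz with compact support, and
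$$
U^{(m)}=(v_m^{-1}+t)A^{(m)}-S^{(m)} .
$$
Hidden blocks satisfy $tv_m\le m/d\le1$. By induction they also satisfy $\iota_m\le C(s/m)^{2\alpha}\le C$. Thus $\mathbb E\|U^{(m)}\|_{\mathrm F}^2\le Cdm/v_m$.

Fix a hidden block $m$. For outcomes with $m'=m(\kappa)<m$, apply Theorem 8 with $A_0=A^{(m')}$, $A_1=A^{(m)}$, and $a=v_m^{-1}+t$. For the other outcomes, apply (7). Integrate over outcomes using (13), and then average over the conditioning. With $m'$ ranging over powers of two,
$$
\begin{aligned}
\mathbb E\frac{\|GA^{(m)}\|_{\mathrm F}^2}{p^2}
&\le Ct\bar\kappa\Big[\sum_{s\le m'<m}\Big(\frac s{m'}\Big)^{\alpha}\Big(\frac{v_mm}{m'^2}\,\mathbb E\|U^{(m')}\|_{\mathrm F}^2+d\,\iota_m\Big)+d\Big(\frac sm\Big)^{\alpha}\Big]\\
&\le Ctd\,\bar\kappa\,(s/m)^{\alpha-1}=Ctd\,m^{1-\alpha}/\nu(s).
\end{aligned}
$$
The second line uses $v_m/v_{m'}=(m'/m)^\alpha$ and $\sum_{m'\ge s}s/m'\le2$.

The round has at most $3T/t$ groups. By (12), it increases $\iota_m$ by at most
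$$
\frac{CTv_mm^{-\alpha}}{\nu(s)}\le\frac{Cm^{-2\alpha}}{\delta\nu(s)}=C(s_i/m)^{2\alpha}.
$$
Since $s_{i-1}\le s_i$, the induction is complete. ∎

### D. From information to trace loss

**Lemma 10.** *With $\iota_m$ evaluated after the last round, every estimator satisfies*
$$
\mathbb E\|\widehat\rho-\rho_A\|_{\mathrm{tr}}\ge c\sum_{m\text{ hidden}}\frac{m^{1-\alpha}}{\sqrt{1+\iota_m}} .
$$

*Proof.* Replace $\widehat\rho$ by its best approximation of rank at most $d/8$. This at most doubles the loss. Let $V$ be spanned by its range and $e_1$, and let $\Pi$ project onto $V^\perp$. Since $\|A\|_{\mathrm F}\le1$, the loss is at least $\frac12\|\Pi AA^*\|_{\mathrm{tr}}$. Put
$$
x_j=\operatorname{dist}\big(a_j,\,V+\operatorname{span}\{a_i:i<j\}\big),\qquad y_j=\operatorname{dist}\big(a_j,\,\operatorname{span}\{a_i:i>j\}\big).
$$
Orthogonalize the columns of $\Pi A$ in increasing order and those of $A$ in decreasing order. Up to isometries, $\Pi AA^*$ becomes a product of two upper triangular matrices, with diagonals $(x_j)$ and $(y_j)$. Therefore
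$$
\|\Pi AA^*\|_{\mathrm{tr}}\ge\sum_jx_jy_j .
$$

Let $j$ belong to a hidden block $m$, and condition on the seed, the record, and the other columns. Then $x_j=\|Ea_j\|$ for a fixed projector $E$ of rank at least $d/2+1$. The field $a_j\mapsto Ea_j/(x_j^2+\epsilon)$ has divergence at least $\frac d2(x_j^2+\epsilon)^{-1}$ and norm at most $(x_j^2+\epsilon)^{-1/2}$. Integrate by parts against the conditional density, apply Cauchy–Schwarz, and let $\epsilon\downarrow0$. This is Hardy's inequality:
$$
\mathbb Ex_j^{-2}\le\frac4{d^2}\,\mathbb E\|a_j/v_m-S_j\|^2 ,
$$
where $S_j$ is the corresponding column of the score. The same argument applies to $y_j$ with the prior alone. Summing over the block gives
$$
\sum_j\mathbb Ex_j^{-2}\le Cm^{\alpha+1}(1+\iota_m),\qquad \sum_j\mathbb Ey_j^{-2}\le Cm^{\alpha+1}.
$$
By Jensen's inequality and Cauchy–Schwarz,
$$
\sum_j\mathbb Ex_jy_j\ge\frac{m^2}{\sum_j\mathbb E(x_jy_j)^{-1}}\ge\frac{c\,m^{1-\alpha}}{\sqrt{1+\iota_m}} .
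$$
Sum over the hidden blocks. ∎

### E. The minimax rate

*Proof of the lower bound in Theorem 2.* First reveal no blocks. The first bound in (12) gives $\iota_m\le C(1+m^{-\alpha}/\delta)$. Lemma 10 and summation over the dyadic blocks yield $\mathfrak R_T^{R,t}\ge c\,\mathsf c$.

It remains to obtain the last term of (2). That term is at most $C\mathsf c$ if $s_0\ge s_*$. It is also at most $C\mathsf c$ if $s_0<s_*$ and $s_{R-1}>m_*$:

- For $R=1$, we then have $\nu(s_0)=s_0^{-\alpha}\le Cj^{-\alpha}$ for all $j\le d$.
- For $R\ge2$, we have $s_R>m_*\ge d/32\ge s_*/32$.

In the remaining case, reveal blocks as in Section VI-C. Let $m$ be the smaller of $m_*$ and the least power of two that is at least $s_R$. This block stays hidden, and $m\asymp\min\{d,s_R\}$. Proposition 9 and Lemma 10 give
$$
\mathfrak R_T^{R,t}\ge c\,m^{1-\alpha}(m/s_R)^\alpha\ge c\min\{d,s_R\}\,s_R^{-\alpha}.\qquad∎
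$$

## VII. Discussion

On spectral decay classes, joint measurements and adaptive rounds both improve the minimax exponent, and recursion (1) describes their combined effect. The rate of [1] is its first step at $t=1$.

**Range of the constants.** The constants in Theorem 2 depend on $L$ and $R$, whereas the single copy theorem of [1] tracks $L$ explicitly. We have not treated a growing number of rounds, or $T>d^{\alpha+1}$ with several rounds. The protocol of Section IV-C also uses the value of $\alpha$.

**Other spectra.** Theorem 1 holds for every state, but we prove its optimality only over the polynomial classes. The lower bound needs eigenvectors at every dyadic scale, so that even an unusually large diagram has a block that masks it. Spectra with wide gaps may behave differently.

**Measurement circuits.** The joint measurements used here are not shallow. It remains open whether the gain $t^{\alpha/(\alpha+1)}$ can be realized at a depth comparable to that of the periodic Clifford circuits.
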